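\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cF}{\mathcal F}
\newcommand{\cO}{\mathcal O}
\newcommand{\hFJ}{h_{\mathrm{FJ}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Exact polynomial optimization on the Fritz John locus at an order linear in the degrees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider arbitrary real polynomials $f,g_1,\dots,g_m$ in $n$ variables, and set
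\[
S:=\{x\in\R^n: g_j(x)\ge0,\ j=1,\dots,m\},\qquad
\delta:=n+\max\{1,\deg f\}+\sum_j\deg g_j .
\]
Mai proved that if $f$ is non-negative on $S$ and has finitely many values at the points where the constraints degenerate, then $f$ agrees on the Fritz John variety with an element of the preordering. We give a representation that needs no such hypothesis and has degree linear in $\delta$. By algebraic operations over the field of coefficients, we select a finite part of the Fritz John locus, defined by polynomials $h_i$ of degree at most $3^n\delta$. It contains all strict local minimizers and meets every connected component of the set of global minimizers. If $f$ is non-negative on $S$, then
\[
f=\sigma_0+\sum_j\sigma_jg_j+\sum_i\psi_ih_i,
\]
where the $\sigma_j$ are sums of squares and every term has degree at most $2\cdot3^n\delta$. Hence the corresponding semidefinite relaxation of order $3^n\delta$ is exact whenever the minimum is attained. No constraint qualification, compactness or radicality is assumed. For fixed $n$, the degree of the $h_i$ is optimal up to a constant factor.
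\end{abstract}

\tableofcontents

\section{Introduction}

Lasserre's hierarchy \cite{Las} turns Putinar's Positivstellensatz \cite{Put} into a sequence of semidefinite programs that bound the minimum of a polynomial from below. The bounds need not reach the minimum in finitely many steps. A remedy, which goes back to Nie, Demmel and Sturmfels \cite{NDS}, is to add equations satisfied by minimizers. This paper asks how large the order of the relaxation has to be, after adding such equations, when nothing is assumed about the input.

Let $x=(x_1,\dots,x_n)$ with $n\ge1$, let $f,g_1,\dots,g_m\in\R[x]$, and write $g=(g_1,\dots,g_m)$. We study the problem
\begin{equation}\label{eq:pop}
f^\star:=\inf_{x\in S(g)}f(x),\qquad S(g):=\{x\in\R^n:g_j(x)\ge0,\ j=1,\dots,m\}.
\end{equation}
The quadratic module $Q(g)$ consists of the polynomials $\sigma_0+\sum_j\sigma_jg_j$ with sums of squares $\sigma_j$. The preordering $P(g)$ is the quadratic module generated by all products of the $g_j$. The Archimedean condition means that $R-\sum_ix_i^2\in Q(g)$ for some $R>0$. For a tuple $h$ of real polynomials, $V(h)$ is its real zero set and $I(h)$ is the ideal of all $\sum_i\psi_ih_i$. Requiring every summand to have degree at most $2k$ gives the truncations $Q_k(g)$ and $I_k(h)$.

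By John's theorem \cite{John}, each local minimizer of \eqref{eq:pop} is the projection of a point of $V(\hFJ)$, where
\[
\hFJ:=\Big(\lambda_0\nabla f-\sum_{j=1}^m\lambda_j\nabla g_j,\ \lambda_1g_1,\dots,\lambda_mg_m,\ 1-\sum_{j=0}^m\lambda_j^2\Big).
\]
The projection of $V(\hFJ)$ to the $x$-space is the set of real points of the \emph{Fritz John locus}
\[
\cF:=\left\{x\in\CC^n:\rank\begin{bmatrix}\nabla f(x)&\nabla g(x)\\0&\diag(g(x))\end{bmatrix}\le m\right\}.
\]
Let $C(g)$ be the set of real points at which the last $m$ columns of this matrix are dependent.

Extending the work of Demmel, Nie and Powers \cite{DNP}, Mai proves the following in \cite[Theorem 1]{Mai}. If $f\ge0$ on $S(g)$ and $f(C(g))$ is finite, then $f$ agrees on $V(\hFJ)$ with an element of the preordering generated by $g$ in $\R[x,\lambda_0,\dots,\lambda_m]$. Under the Archimedean condition the quadratic module suffices. The finiteness hypothesis cannot be dropped for the system $\hFJ$ (see Example \ref{ex:mai}). Nor can agreement on $V(\hFJ)$ be replaced by congruence modulo $I(\hFJ)$, even without constraints \cite[Example 3.4]{NDS}. To improve the theorem in these respects, one has to strengthen the equations.

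Mai and Magron \cite{MM} remove the finiteness hypothesis by decomposing singular loci recursively, with one hierarchy for each piece. The degree bounds in that paper, like those obtained for $\hFJ$ in \cite{MaiC}, rest on \cite{LPR} and are towers of five exponentials. These proofs also interpolate in the critical values of $f$. For inputs of degree $d$ the number of such values can be of order $d^n$, so a better bound in \cite{LPR} would not make their degrees linear in $d$.

Our aim is a single representation, free of hypotheses, whose degree is linear in the degrees of the input. With the convention $\deg0=0$, put
\begin{equation}\label{eq:delta}
\delta:=n+\max\{1,\deg f\}+\sum_{j=1}^m\deg g_j,\qquad D:=(3^n-1)\delta .
\end{equation}
For $A\subset\CC^n$, let $\cI_e(A)$ be the space of complex polynomials of degree at most $e$ that vanish on $A$. Let $\cO_u$ be the localization of $\CC[x]$ at $u\in\CC^n$. To break ties between minimizers we use the list
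\[
\Phi:=(f,\ x_1^2+\dots+x_n^2,\ x_1,\dots,x_n).
\]

\begin{definition}\label{def:points}
Let $u\in A\subset\CC^n$. The point $u$ is \emph{separated in $A$} if some polynomial of degree at most $D$ vanishes on $A\setminus\{u\}$ but not at $u$. It is \emph{movable in $A$} if, for some $0\le e\le D$, the space $\cI_e(A)$ generates in $\cO_u$ the ideal of a smooth germ $Z$ of positive dimension such that:
\begin{enumerate}
\item[(a)] every $g_j$ with $g_j(u)=0$ vanishes on $Z$;
\item[(b)] the first entry of $\Phi$ that is not constant on $Z$ has non-zero differential on the tangent space $T_uZ$.
\end{enumerate}
\end{definition}

Starting from the Fritz John locus, we repeatedly collect the separated points and discard the other movable points:
\begin{equation}\label{eq:construction}
\begin{aligned}
A_0&:=\cF,\\
A_{i+1}&:=\{u\in A_i: u\text{ is neither separated nor movable in }A_i\},\\
X&:=\{u: u\text{ is separated in }A_i\text{ for some }i\}.
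\end{aligned}
\end{equation}
This construction tests no inequality and does not distinguish real points from non-real ones. In particular, changing the sign of $f$ or of any $g_j$ leaves $X$ unchanged.

Our main result is the following.

\begin{theorem}\label{thm:rep}
Let $\K$ be a subfield of $\R$ and let $f,g_1,\dots,g_m\in\K[x]$. Then $X$ is finite, and $\cI_{D+1}(X)$ has a basis $h=(h_1,\dots,h_l)$ in $\K[x]$. These polynomials have degree at most $3^n\delta$ and satisfy the following:
\begin{enumerate}
\item The set $V(h)$ equals $X\cap\R^n$ and lies in the projection of $V(\hFJ)$. It contains every strict local minimizer of \eqref{eq:pop} and meets every connected component of the set of global minimizers.
\item For $k\ge3^n\delta$, every real polynomial of degree at most $2k$ that is non-negative on $S(g)\cap V(h)$ belongs to $Q_k(g)+I_k(h)$.
\end{enumerate}
In particular, if $f$ is non-negative on $S(g)$, then $f\in Q_k(g)+I_k(h)$ with $k=3^n\delta$.
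\end{theorem}

Compared with \cite[Theorem 1]{Mai}, there is no condition on $f(C(g))$, the quadratic module suffices without the Archimedean condition, and the conclusion is a polynomial identity in $x$ alone. If all inputs have degree at most $d\ge1$ and the minimum is attained, then the Moment-SOS relaxation of order
\[
3^n\big(n+(m+1)d\big)
\]
is exact (Theorem \ref{thm:pop}). Example \ref{ex:sharp} shows that the degree of $h$ is optimal up to a factor depending only on $n$.

Representations modulo the ideal of a finite set are classical; see Parrilo \cite{Par} and Laurent \cite{Lau}. The new content of Theorem \ref{thm:rep} is the degree. The set $X$ can have on the order of $\delta^n$ points, and other natural sets of candidates, such as one containing the singular points of $S(g)$, may admit no equations of linear degree (Example \ref{ex:sing}). The difficulty is to show that \eqref{eq:construction} never gets stuck although $D$ is so small. This is our second result.

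\begin{theorem}\label{thm:key}
Every non-empty subset $A$ of $\CC^n$ has a point that is separated or movable in $A$.
\end{theorem}

The proof of Theorem \ref{thm:key} uses multiplier ideals. It follows the scheme of Angehrn and Siu \cite{AS}, as presented in \cite[Section 10.4]{Laz}: the locus where a singular weight is not integrable is cut down, one dimension at a time, until a point is isolated. In our setting the cutting polynomial has to vanish at all singular and critical points of the current locus. We obtain it by restricting to the diagonal an element of a multiplier ideal on $\CC^n\times\CC^n$, in analogy with the Noether different. Each step then only triples the degree, up to an additive term $\delta$. Weights occur in the proof only, and are not needed to construct $h$.

Several related ideas should be credited. Vanishing theorems were used to find hypersurfaces of low degree through a set of points by Esnault and Viehweg \cite{EV}, following Bombieri and Skoda. Chardin and Philippon \cite{CP} prove linear interpolation bounds for isolated components of a complex system. A degenerate real minimizer, however, need not be an isolated complex solution of the optimality equations. Varieties cut out by the low-degree part of a vanishing ideal appear in Walsh's work \cite{Wal}, and Chistov \cite{Chi} constructs smooth covers of varieties with controlled degrees.

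On the optimization side, Nie's Jacobian relaxation \cite{NieJ} is exact for non-singular constraints, and Bucero and Mourrain \cite{BM} work with the projection of the Fritz John variety. Hua and Qu \cite{HQ} and Baldi, Krick and Mourrain \cite{BKM} bound degrees over a given finite variety. Huang \cite{Hua} bounds the exact order of the unmodified hierarchy under the Archimedean and classical optimality conditions, in terms of quantities that depend on the coefficients. Bender, Kozhasov, Tsigaridas and Zhu \cite{BKTZ} give unconditional certificates for integer polynomials on $\R^n$ by transforming and perturbing the polynomial.

Theorems \ref{thm:rep} and \ref{thm:key} are proved in Section \ref{sec:proof}. Section \ref{sec:ex} contains examples, and Section \ref{sec:pop} treats the semidefinite relaxations. Section \ref{sec:var} gives a variant that keeps all minimizers and whose construction does not involve $f$.

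\section{Proof of the main results}\label{sec:proof}

\subsection{Preliminaries}

A \emph{weight} on $\CC^\nu$ is a function $w=\max_j|a_j|^t$, where $t>0$ is rational and the $a_j$ are finitely many polynomials, not all zero. We write $\deg w\le\theta$ if $w$ has such an expression with $t\deg a_j\le\theta$ for all $j$, and similarly $\deg w<\theta$. Products, maxima and positive rational powers of weights are weights, as one sees by giving the exponents a common denominator. Under these operations the degree bounds are added, maximized and scaled, respectively. Every proper Zariski closed set is the zero set of weights of arbitrarily small degree. All exponents below are rational.

The \emph{log canonical threshold} $c_u(w)\in(0,\infty]$ is the supremum of the $c$ for which $w^{-2c}$ is integrable near $u$. Put
\[
N(w):=\{u:c_u(w)\le1\},\qquad N^+(w):=\{u:c_u(w)<1\}.
\]
For a non-zero polynomial $b$, we have $N(|b|)=\{b=0\}$.

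By Hironaka's theorem, finitely many weights have a common \emph{log resolution}. This is a projective birational morphism $\mu:\Omega\to\CC^\nu$, with $\Omega$ smooth, together with a simple normal crossing divisor $\sum_iE_i$, such that locally and up to bounded positive factors
\[
|\operatorname{Jac}\mu|\asymp\prod_i|s_i|^{\kappa_i},\qquad w\circ\mu\asymp\prod_i|s_i|^{o_i(w)} .
\]
Here $s_i$ is a local equation of $E_i$, $\kappa_i\ge0$ is an integer, and $o_i(w)\ge0$ is rational. A change of variables \cite[Proposition 1.7]{DK} gives
\begin{equation}\label{eq:lct}
c_u(w)=\min\{(\kappa_i+1)/o_i(w):u\in\mu(E_i)\},
\end{equation}
and shows that $w^{-2}$ is integrable near $u$ exactly when $u\notin N(w)$. Thus $c_u(w)$ takes finitely many values, the finite ones are rational, and $N(w)$ and $N^+(w)$ are proper Zariski closed sets. For all small $\eps>0$,
\begin{equation}\label{eq:shrink}
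N(w^{1-\eps})=N^+(w^{1-\eps})=N^+(w).
\end{equation}
Multiplying $w$ by a weight $v$ can only enlarge $N(w)$ and $N^+(w)$, and does not change them outside $\{v=0\}$.

The \emph{multiplier ideal} $\cJ(w)$ consists of the polynomials $p$ such that $|p|^2w^{-2}$ is locally integrable. Its zero set is $N(w)$; see \cite[Sections 9.2 and 9.3]{Laz}. We need three standard facts.

\begin{lemma}\label{lem:standard}
Let $w$ be a weight on $\CC^\nu$.
\begin{enumerate}
\item If $H$ is an affine subspace with $w|_H\not\equiv0$, then $N(w)\cap H\subset N(w|_H)$.
\item If $\deg w\le\theta$, then $\cJ(w)$ is generated by polynomials of degree at most $\theta$.
\item If $u\notin N^+(w)$, then $\cJ(w)\cO_u$ is the vanishing ideal of $N(w)$ in $\cO_u$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first statement is \cite[Proposition 2.2]{DK}.

For the second, write $w=\max_j|a_j|^t$ with $\deg a_j\le d$ and $td\le\theta$. Homogenizing the $a_j$ to degree $d$ gives an ideal sheaf $\mathfrak a$ on $\mathbb P^\nu$ such that $\mathfrak a(d)$ is globally generated. Nadel's vanishing theorem \cite[Corollary 9.4.15]{Laz} says that $\cJ(\mathfrak a^t)(\ell-\nu-1)$ has no higher cohomology for integers $\ell>td$. Hence $\cJ(\mathfrak a^t)$ is $\lfloor\theta\rfloor$-regular. By Mumford's theorem \cite[Section 1.8]{Laz}, its twist by $\lfloor\theta\rfloor$ is globally generated. Now restrict to $\CC^\nu$.

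For the third, an element $p$ of $\cO_u$ lies in $\cJ(w)\cO_u$ exactly when $p\circ\mu$ has order at least $\lfloor o_i(w)\rfloor-\kappa_i$ along each $E_i$ with $u\in\mu(E_i)$. For these divisors $o_i(w)\le\kappa_i+1$. So the condition says that $p$ vanishes on the sets $\mu(E_i)\ni u$ with $o_i(w)=\kappa_i+1$, whose union is $N(w)$ near $u$.
\end{proof}

The next lemma is a form of the usual tie-breaking argument. Its proof uses the restriction to the diagonal from \cite[Theorem 2.9]{DK}.

\begin{lemma}\label{lem:intersect}
Let $w_1,\dots,w_q$ be weights on $\CC^\nu$, and let $v$ be a weight vanishing on $\Gamma:=N(w_1)\cap\dots\cap N(w_q)$. Then $\Gamma\subset N\big((w_1\cdots w_q)^{1-\eps}v\big)$ for all sufficiently small $\eps>0$.
\end{lemma}

\begin{proof}
Let $v_j$ be the maximum of the absolute values of a finite set of generators of the ideal of $N(w_j)$. By the Nullstellensatz there is $\gamma>0$ such that $v$ is bounded on each compact set by a constant multiple of $\max_jv_j^\gamma$. Consider on $(\CC^\nu)^q$ the weight
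\[
W(y_1,\dots,y_q):=\prod_jw_j(y_j)^{1-\eps}\cdot\max_jv_j(y_j)^\gamma .
\]
By Lemma \ref{lem:standard}(1) applied to the diagonal, it suffices to show that $(u,\dots,u)\in N(W)$ for each $u\in\Gamma$.

Fix a common log resolution $\mu$ of the $w_j$, and take $\eps<1$ with $\eps\sum_j\max_io_i(w_j)\le\gamma$. For each $j$, choose $i(j)$ with $u\in\mu(E_{i(j)})$ and $\alpha_j:=o_{i(j)}(w_j)\ge\kappa_{i(j)}+1$. Then $\mu(E_{i(j)})\subset N(w_j)$, so $v_j\circ\mu=O(|s_j|)$ for a local equation $s_j$ of $E_{i(j)}$. Near a general point of $\prod_jE_{i(j)}\subset\Omega^q$, the pullback of $W^{-2}$ times the volume form has density at least a constant multiple of
\[
\prod_j|s_j|^{2\kappa_{i(j)}-2(1-\eps)\alpha_j}\cdot\big(\max_j|s_j|\big)^{-2\gamma}.
\]
This function of $s\in\CC^q$ is homogeneous of degree at most $-2q+2\eps\sum_j\alpha_j-2\gamma\le-2q$. It is therefore not integrable near $0$. So $N(W)$ contains a dense subset of $\prod_j\mu(E_{i(j)})$. Being closed, it contains $(u,\dots,u)$.
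\end{proof}

\subsection{Proof of the representation}\label{sec:proof.rep}

Here we deduce Theorem \ref{thm:rep} from Theorem \ref{thm:key}. The latter is proved independently in Section \ref{sec:proof.key}. Put $M:=\binom{n+D}{n}$.

\begin{lemma}\label{lem:construction}
For $f,g_1,\dots,g_m\in\K[x]$, the sets in \eqref{eq:construction} have the following properties:
\begin{enumerate}
\item $A_{2M}=\emptyset$.
\item The sets $A_i$ and $X$ are stable under every automorphism of $\CC$ fixing $\K$. All spaces $\cI_e(A_i)$ and $\cI_e(X)$ have bases in $\K[x]$.
\item The set $X$ is finite. There are polynomials $\ell_u$, $u\in X$, of degree at most $D$ such that $\ell_u(u)=1$, $\ell_u=0$ on $X\setminus\{u\}$, and the coefficients of $\ell_{\bar u}$ are the conjugates of those of $\ell_u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The spaces $\cI_D(A_i)$ increase with $i$. We claim that $\cI_D(A_{i+2})\ne\cI_D(A_i)$ whenever $A_{i+1}\ne\emptyset$. We may assume $\cI_D(A_{i+1})=\cI_D(A_i)$, and then the same equality holds in every degree $e\le D$. A point movable in $A_{i+1}$ would be movable in $A_i$, so there is none. By Theorem \ref{thm:key}, some point is separated in $A_{i+1}$. Its separating polynomial vanishes on $A_{i+2}$ but not on $A_{i+1}$, which proves the claim. If $A_{2M}$ were non-empty, we would get $\dim\cI_D(A_{2M})\ge M$ and hence $1\in\cI_D(A_{2M})$, a contradiction.

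(2) Movability is a property of the local ring $\cO_u/\cI_e(A)\cO_u$. It says that this ring is regular of positive dimension, that each $g_j$ is zero or a unit in it, and that the first non-zero class $\varphi-\varphi(u)$, $\varphi\in\Phi$, is not in the square of the maximal ideal. An automorphism of $\CC$ fixing $\K$ preserves this property, the property of being separated, and the set $\cF$. By induction it preserves each $A_i$, and therefore $X$. The reduced row echelon bases of $\cI_e(A_i)$ and $\cI_e(X)$ are thus fixed by all such automorphisms. Their common fixed field is $\K$.

(3) If $u$ is separated in $A_i$, its separating polynomial $b_u$ vanishes at all other points of $X$ collected in round $i$ or later. Order any finite subset of $X$ by rounds. The matrix $(b_u(u'))$ is then triangular with non-zero diagonal. Hence $|X|\le M$, and polynomials of degree at most $D$ take arbitrary values on $X$. To obtain the symmetry, replace $\ell_u$ by the average of $\ell_u$ and the conjugate of $\ell_{\bar u}$.
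\end{proof}

\begin{lemma}\label{lem:real}
Let $u\in S(g)$ be movable in $A_i$, with $e$ and $Z$ as in Definition \ref{def:points}. Near $u$, the set $Z\cap\R^n$ is a real submanifold contained in $S(g)$. Its tangent space at $u$ spans $T_uZ$ over $\CC$. Its normal space at $u$ is spanned by the gradients of the real elements of $\cI_e(A_i)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:construction}(2), the ideal of $Z$ is generated by real elements of $\cI_e(A_i)$. As $Z$ is smooth, $n-\dim Z$ of them have independent gradients at $u$ and define $Z$ near $u$. The real implicit function theorem gives the manifold and its tangent and normal spaces. The constraints active at $u$ vanish on $Z$, and the others stay positive near $u$.
\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:rep}}

\begin{proof}
Lemma \ref{lem:construction} gives the finiteness of $X$ and the basis $h$. Also $D+1\le D+\delta=3^n\delta$. Let $k\ge3^n\delta$. We first show that
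\begin{equation}\label{eq:division}
p\in\R[x],\quad\deg p\le2k,\quad p|_X=0\qquad\Longrightarrow\qquad p\in I_k(h).
\end{equation}
For a monomial $x^\alpha$ of degree $D+1$, the polynomial $x^\alpha-\sum_{u\in X}u^\alpha\ell_u$ is a real linear combination of the $h_i$. Subtracting multiples of these polynomials, each of degree at most $2k$, we lower the degree of $p$ to at most $D$. The remainder vanishes on $X$, so it too is a real linear combination of the $h_i$. This proves \eqref{eq:division}. Since $k$ can be arbitrarily large, $I(h)$ contains all real polynomials vanishing on $X$. As $X$ is finite and stable under conjugation, $V(h)=X\cap\R^n\subset\cF\cap\R^n$.

Call $u\in S(g)$ a \emph{lexicographic minimizer} if $\Phi(u)\le\Phi(x)$ in the lexicographic order for all $x\in S(g)$ near $u$. Every strict local minimizer has this property. Let $B$ be a connected component of the set of global minimizers. That set is closed and semi-algebraic, so it has finitely many components, and $B$ is closed in $\R^n$ and open in that set. Minimizing $\sum_ix_i^2,x_1,\dots,x_n$ successively over $B$ therefore yields a lexicographic minimizer in $B$.

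For the first statement it remains to show that every lexicographic minimizer $u$ lies in $X$. It is a local minimizer, so $u\in A_0$ by John's theorem. By Lemma \ref{lem:construction}(1), it is separated or movable in some $A_i$. Suppose it is movable, and let $\varphi$ be the first entry of $\Phi$ that is not constant on $Z$. By Lemma \ref{lem:real}, $\varphi$ has non-zero differential at $u$ on the real manifold $Z\cap\R^n\subset S(g)$. So there are feasible points arbitrarily close to $u$ at which $\varphi$ is smaller and all earlier entries of $\Phi$ are unchanged. This is a contradiction. Hence $u$ is separated in $A_i$, and $u\in X$.

For the second statement we use Parrilo's construction \cite{Par}. Let $p\in\R[x]$ have degree at most $2k$ and be non-negative on $S(g)\cap V(h)$. Let $q$ be the sum of the following terms:
\begin{itemize}
\item $p(u)\ell_u^2$, for each real $u\in X$ with $p(u)\ge0$;
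\item $\frac{p(u)}{g_j(u)}\ell_u^2g_j$, for each real $u\in X$ with $p(u)<0$, where $j$ is chosen with $g_j(u)<0$;
\item $(a\ell_u+\bar a\ell_{\bar u})^2$ with $a^2=p(u)$, for each pair $\{u,\bar u\}$ of non-real points of $X$.
\end{itemize}
The polynomials being squared are real, and each term has degree at most $2D+\delta\le2k$. Thus $q\in Q_k(g)$. Moreover $q=p$ on $X$, so $p-q\in I_k(h)$ by \eqref{eq:division}.
\end{proof}

\subsection{Proof of the existence of separated or movable points}\label{sec:proof.key}

The first lemma produces a polynomial of low degree through the singular and critical points of $N(w)$.

\begin{lemma}\label{lem:different}
Let $w$ be a weight on $\CC^n$ with $\deg w<\theta$. Let $Z$ be an irreducible component of $Y:=N(w)$, of dimension $r\ge0$, not contained in $N^+(w)$. Let $\varphi=(\varphi_1,\dots,\varphi_r)$ be polynomials that are algebraically independent on $Z$. Then there is a polynomial $b$, not identically zero on $Z$, with
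\[
\deg b<2\theta+\sum_{j=1}^r\deg\varphi_j,
\]
such that the following holds at every $u\in Y$ with $b(u)\ne0$. The point $u$ is not in $N^+(w)$, the sets $Y$ and $Z$ coincide and are smooth near $u$, and $\varphi$ is a system of local coordinates on $Z$ at $u$.
\end{lemma}

\begin{proof}
In $\CC^n\times\CC^n$ consider
\[
\Gamma:=\{(x,y)\in Y\times Y:\varphi(x)=\varphi(y)\},\qquad\Delta:=\{(z,z):z\in Z\},
\]
and let $\Gamma'$ be the closure of $\Gamma\setminus\Delta$. The Zariski and Euclidean closures agree here. Let $v$ be a weight with zero set $\Gamma'$, and put
\[
W(x,y):=\Big(w(x)\,w(y)\prod_{j=1}^r|\varphi_j(x)-\varphi_j(y)|\Big)^{1-\eps}v(x,y).
\]
We choose the degree of $v$ so small that $\deg W<2\theta+\sum_j\deg\varphi_j$ for all $\eps\in(0,1)$.

\emph{Step 1: points in $N(W)$.} The set $\Gamma$ is the intersection of the loci $N(\cdot)$ of the $r+2$ factors in the parentheses. Apply Lemma \ref{lem:intersect} with the weight $vv'$, where $v'$ has zero set $\Delta$. As $v'$ has no effect outside $\Delta$, we get $\Gamma\setminus\Delta\subset N(W)$ for small $\eps$, and hence $\Gamma'\subset N(W)$. By \eqref{eq:shrink}, for small $\eps$ we also have $(u,u)\in N(W)$ for all $u\in N^+(w)$. Fix such an $\eps$.

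\emph{Step 2: a point of $\Delta$ outside $N(W)$.} Let $\mu:\Omega\to\CC^n$ be a log resolution of $w$. Choose $u_0\in Z\setminus N^+(w)$ such that:
\begin{itemize}
\item near $u_0$, we have $Y=Z$ and $\varphi$ is injective on $Z$;
\item $\varphi(u_0)$ is a regular value of $\varphi\circ\mu$ on $\Omega$ and on every intersection of divisors $E_i$.
\end{itemize}
A general point of $Z$ has these properties, by generic smoothness and because $\varphi:Z\to\CC^r$ is dominant. The first property gives $(u_0,u_0)\notin\Gamma'$, so $v(u_0,u_0)>0$.

Let $a,a'\in\mu^{-1}(u_0)$. Let $s_i$ be local equations of the divisors through $a$, and $s'_i$ local equations of those through $a'$. By the second property, the $s_i$ and the $\varphi_j\circ\mu$ have independent differentials at $a$, and likewise at $a'$. Let $z_j$ be the pullback of $\varphi_j(x)-\varphi_j(y)$ to $\Omega\times\Omega$. It follows that the $s_i$, $s_i'$ and $z_j$ are part of a coordinate system at $(a,a')$. In these coordinates, the pullback of $W^{-2}$ times the volume form has density comparable to
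\[
\prod_i|s_i|^{2\kappa_i-2(1-\eps)o_i(w)}\prod_i|s'_i|^{2\kappa_i-2(1-\eps)o_i(w)}\prod_j|z_j|^{-2(1-\eps)} .
\]
Since $u_0\notin N^+(w)$, all divisors involved satisfy $o_i(w)\le\kappa_i+1$. Every exponent is therefore larger than $-2$, and the density is integrable near $(a,a')$. As $\mu$ is proper, $(u_0,u_0)\notin N(W)$.

\emph{Step 3: restriction to the diagonal.} By Lemma \ref{lem:standard}(2), some $p\in\cJ(W)$ of degree less than $2\theta+\sum_j\deg\varphi_j$ satisfies $p(u_0,u_0)\ne0$. Put $b(x):=p(x,x)$.

Let $u\in Y$ with $b(u)\ne0$. Since $p$ vanishes on $N(W)$, Step 1 gives $u\notin N^+(w)$ and $(u,u)\notin\Gamma'$. Thus $\Gamma\cap(U\times U)\subset\Delta$ for some open neighbourhood $U$ of $u$. This means that $Y\cap U=Z\cap U$ and that $\varphi$ is injective on this set. An injective holomorphic map from a reduced complex space of pure dimension $r$ to $\CC^r$ is biholomorphic onto an open set \cite[Chapter 8, \S4]{GR}. This gives the remaining assertions.
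\end{proof}

The second lemma cuts $N(w)$ by a hypersurface, at an additive cost in degree. We say that $w$ is \emph{adapted} to $A$ if $A\subset N(w)$ and $A\not\subset N^+(w)$.

\begin{lemma}\label{lem:cut}
Let $w$ be adapted to $A\subset\CC^n$ with $\deg w<\theta$. Let $b\ne0$ be a polynomial vanishing on $A$ with $\deg b<\beta$. Then there is a weight $w'$ adapted to $A$ such that $\deg w'<\theta+\beta$ and
\[
N^+(w)\subset N^+(w'),\qquad N(w')\setminus N^+(w)\subset N(w)\cap\{b=0\}.
\]
\end{lemma}

\begin{proof}
Let $v$ be a weight with zero set $N(w)$ and $\deg v<\beta$. Put $\omega:=\max\{|b|,v\}$, and choose $\eta>0$ with $\deg\omega^{1+\eta}<\beta$. Fix $\eps>0$ so small that \eqref{eq:shrink} holds and $N(w)\subset N(w^{1-\eps}v^\eta)$. The latter is possible by Lemma \ref{lem:intersect} with $q=1$.

We claim that $A\subset N(w^{1-\eps}\omega^{1+\eta})$. Consider on $\CC^n\times\CC$ the weight
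\[
W(x,z):=w(x)^{1-\eps}\max\{|z+b(x)|,v(x)\}^{1+\eta}.
\]
Let $u\in A$. Since $b(u)=v(u)=0$, any neighbourhood of $(u,0)$ contains the disc $\{(x,z):|z+b(x)|\le v(x)\}$ for all $x$ close to $u$. For almost every $x$, the integral of $W^{-2}$ over this disc is $\pi\,w(x)^{-2(1-\eps)}v(x)^{-2\eta}$. This function of $x$ is not integrable near $u$. So $(u,0)\in N(W)$, and restricting to $z=0$ by Lemma \ref{lem:standard}(1) proves the claim.

Let $u\in A\setminus N^+(w)$, so that $u\notin N(w^{1-\eps})$. On a common log resolution of $w$ and $\omega$, define
\[
t(u):=\min\left\{\frac{\kappa_i+1-(1-\eps)o_i(w)}{o_i(\omega)}:u\in\mu(E_i),\ o_i(\omega)>0\right\}.
\]
By \eqref{eq:lct} and the claim, $0<t(u)\le1+\eta$ and $c_u(w^{1-\eps}\omega^{t(u)})=1$. The numbers $t(u)$ are rational and only finitely many occur. Let $t$ be the largest, and put $w':=w^{1-\eps}\omega^t$.

Then $\deg w'<\theta+\beta$, and \eqref{eq:shrink} gives $N^+(w)\subset N^+(w')$. Together with the choice of $t$, this yields $A\subset N(w')$. A point with $t(u)=t$ is not in $N^+(w')$, so $w'$ is adapted to $A$. Finally, $N(w')$ agrees with $N(w^{1-\eps})=N^+(w)$ outside $\{\omega=0\}=N(w)\cap\{b=0\}$.
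\end{proof}

\subsubsection*{Proof of Theorem \ref{thm:key}}

\begin{proof}
Suppose that no point is separated or movable in $A$. Put $\theta_i:=(3^i-1)\delta/2$. These integers satisfy
\[
\theta_1=\delta,\qquad\theta_{i+1}=3\theta_i+\delta,\qquad2\theta_n=D .
\]
For $i=1,\dots,n+1$ we construct a weight $w_i$ adapted to $A$ such that
\begin{equation}\label{eq:induction}
\deg w_i<\theta_i,\qquad\dim_uN(w_i)\le n-i\quad\text{for all }u\in A\setminus N^+(w_i).
\end{equation}
For $i=n+1$ this is absurd, because $A\setminus N^+(w_i)$ is a non-empty subset of $N(w_i)$.

For an irreducible variety $Z$, let $G_Z$ be the product of those $g_j$ that do not vanish identically on $Z$. Note that every entry of $\Phi$ has degree at most $\max\{1,\deg f\}+1$.

\emph{The case $i=1$.} Let $b$ be the product of $G_{\CC^n}$ and a non-zero partial derivative of the first non-constant entry of $\Phi$. Then $\deg b<\delta$. Since $\cI_0(A)=\{0\}$, a point of $A$ at which $b\ne0$ would be movable, with $e=0$ and $Z=\CC^n$. Hence $b$ vanishes on $A$. Put $t:=\max_{u\in A}c_u(|b|)\le1$. The weight $w_1:=|b|^t$ is adapted to $A$ and satisfies \eqref{eq:induction}.

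\emph{From $i$ to $i+1$, for $i\le n$.} Write $w=w_i$. Let $\mathcal Z$ be the set of irreducible components of $N(w)$ that meet $A\setminus N^+(w)$. We claim that for each $Z\in\mathcal Z$ there is a polynomial $b_Z$ of degree less than $2\theta_i+\delta$ that vanishes on $A$ but not identically on $Z$.

Let $r=\dim Z$. If $r=0$, then $Z=\{u\}$ with $u\in A$. Lemma \ref{lem:different} then gives a polynomial of degree less than $2\theta_i\le D$ that vanishes on $N(w)\setminus\{u\}$ but not at $u$. So $u$ is separated in $A$, which we have excluded.

Thus $r\ge1$. Let $\varphi_1$ be the first entry of $\Phi$ that is not constant on $Z$. Complete it by $r-1$ coordinate functions to a tuple $\varphi$ that is algebraically independent on $Z$, and let $b$ be given by Lemma \ref{lem:different}. The polynomial $bG_Z$ does not vanish identically on $Z$, and
\[
\deg(bG_Z)<2\theta_i+\max\{1,\deg f\}+r+\sum_j\deg g_j\le2\theta_i+\delta .
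\]
If $bG_Z$ vanishes on $A$, we take it as $b_Z$. If some element of $\cI_{\theta_i}(A)$ does not vanish identically on $Z$, we take that element as $b_Z$.

Suppose that neither case occurs, and pick $u\in A$ with $b(u)G_Z(u)\ne0$. By Lemma \ref{lem:different}, $u\notin N^+(w)$, the set $N(w)$ coincides with $Z$ and is smooth near $u$, and $d\varphi_1\ne0$ on $T_uZ$. By Lemma \ref{lem:standard}(3), $\cJ(w)\cO_u$ is the ideal of $Z$. By Lemma \ref{lem:standard}(2) and the inclusion $A\subset N(w)$, the space $\cI_{\theta_i}(A)$ contains generators of $\cJ(w)$. Since all its elements vanish on $Z$, it generates exactly the ideal of $Z$ in $\cO_u$. Finally, $G_Z(u)\ne0$ shows that each $g_j$ vanishing at $u$ vanishes on $Z$. So $u$ is movable in $A$ with $e=\theta_i\le D$. This contradiction proves the claim.

A general linear combination $b'$ of the $b_Z$ vanishes on $A$ and does not vanish identically on any $Z\in\mathcal Z$. Apply Lemma \ref{lem:cut} to $w$ and $b'$, with $\beta=2\theta_i+\delta$. We obtain a weight $w_{i+1}$ adapted to $A$, of degree less than $3\theta_i+\delta=\theta_{i+1}$.

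Let $u\in A\setminus N^+(w_{i+1})$. Then $u\notin N^+(w)$, so $N(w_{i+1})\subset N(w)\cap\{b'=0\}$ near $u$. All components of $N(w)$ through $u$ belong to $\mathcal Z$. Therefore
\[
\dim_uN(w_{i+1})\le\dim_uN(w)-1\le n-i-1,
\]
which completes the induction.
\end{proof}

\section{Illustrative examples}\label{sec:ex}

We first run the construction on a counterexample from \cite[Section 5.3]{Mai}.

\begin{example}\label{ex:mai}
Let $f=x_1+x_2$ and $g=(x_1^3,x_2^3,-x_1x_2)$, so that $f\ge0$ on $S(g)$. The variety $V(\hFJ)$ contains the line $x=(t,0)$, $(\lambda_0,\dots,\lambda_3)=(0,0,1,0)$. A representation on $V(\hFJ)$ would give $t=\sigma_0(t)+t^3\sigma_1(t)$ with sums of squares $\sigma_0,\sigma_1$. This is impossible, because $\sigma_0(0)=0$ forces $t^2$ to divide $\sigma_0$.

Here $A_0=\{x_1x_2=0\}$ has no separated point, and $\cI_2(A_0)$ is spanned by $x_1x_2$. Every point other than the origin is movable, with $Z$ the axis through it, and the origin is not movable. Hence $X=A_1=\{0\}$, and $f\in I(h)=I(x_1,x_2)$.
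\end{example}

The next example shows why the singular points of $S(g)$ cannot simply be kept as candidates. Let $T_a$ be the Chebyshev polynomial of degree $a$.

\begin{example}\label{ex:sing}
Let $n=3$, let $f$ be linear, and let $g=(p_1,-p_1,p_2,-p_2)$ with
\[
p_1=x_2-T_a(x_1)x_3,\qquad p_2=x_3^aT_a(x_2/x_3).
\]
Then $\delta=4a+6$. Since $T_a\circ T_a=T_{a^2}$, the set $S(g)$ is the union of the $x_1$-axis and $a^2$ lines that cross it at the roots of $T_{a^2}$. A polynomial of degree less than $a^2$ that vanishes at these singular points vanishes on the whole axis. So every finite variety containing them needs an equation of degree at least $a^2$.
\end{example}

Finally, the linear growth in $\delta$ is necessary, with respect to both the degrees and the number of constraints.

\begin{example}\label{ex:sharp}
Let $d_0,\dots,d_m$ be positive even integers, and let $f=T_{d_0}(x_1)+x_2^2+\dots+x_n^2$. Let $g_j\in\R[x_1]$ be monic of degree $d_j$, with $d_j$ distinct roots in $(2j,2j+1)$. The constraints remove $\sum_{j\ge1}d_j/2$ open intervals from the part $x_1>2$ of the $x_1$-axis, where $T_{d_0}$ is increasing. The right end of each interval is a strict local minimizer. There are $d_0/2$ more in $(-1,1)$.

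The axis thus carries $(\delta-n)/2$ strict local minimizers. Any system with a finite real zero set containing them has an equation of degree at least $(\delta-n)/2$. So the bound $3^n\delta$ on the degree of $h$ is optimal up to a factor depending only on $n$.
\end{example}

\section{Exact polynomial optimization}\label{sec:pop}

Let $h$ be as in Theorem \ref{thm:rep}. The Moment-SOS relaxations of order $k$ \cite{Las} for minimizing $f$ on $S(g)\cap V(h)$ are the semidefinite programs
\begin{align}
\rho_k&:=\sup\{\xi\in\R:f-\xi\in Q_k(g)+I_k(h)\},\label{eq:sos}\\
\tau_k&:=\inf\{L(f):L(1)=1,\ L\ge0\text{ on }Q_k(g),\ L=0\text{ on }I_k(h)\}.\label{eq:mom}
\end{align}
Here $L$ ranges over the linear functionals on real polynomials of degree at most $2k$. The moment matrix of $L$ of order $e\le k$ is $(L(x^{\alpha+\beta}))_{|\alpha|,|\beta|\le e}$.

\begin{theorem}\label{thm:pop}
Assume only that problem \eqref{eq:pop} has a global minimizer, and let $k\ge3^n\delta$. Then $\rho_k=\tau_k=f^\star$, and both values are attained. Every optimal solution of \eqref{eq:mom} is a convex combination of evaluations at global minimizers of \eqref{eq:pop}, and its moment matrices of orders $D$ and $k$ have the same rank.
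\end{theorem}

\begin{proof}
By Theorem \ref{thm:rep}(2), $f-f^\star\in Q_k(g)+I_k(h)$. By Theorem \ref{thm:rep}(1), some global minimizer lies in $V(h)$, and evaluation at that point is feasible for \eqref{eq:mom}. Weak duality now gives $f^\star\le\rho_k\le\tau_k\le f^\star$, with both values attained.

Let $L$ be feasible for \eqref{eq:mom}, let $B=S(g)\cap V(h)$, and let $\deg p\le2k$. The polynomial $p-\sum_{u\in B}p(u)\ell_u^2$ vanishes on $B$. By Theorem \ref{thm:rep}(2), both it and its negative lie in $Q_k(g)+I_k(h)$. Hence
\[
L(p)=\sum_{u\in B}L(\ell_u^2)\,p(u).
\]
The coefficients $L(\ell_u^2)$ are non-negative and sum to one. If $L(f)=f^\star$, only global minimizers have positive coefficients. By Lemma \ref{lem:construction}(3), the vectors $(u^\alpha)_{|\alpha|\le D}$, $u\in B$, are linearly independent. So both moment matrices have rank equal to the number of positive coefficients.
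\end{proof}

For fixed $n$ and $k=3^n\delta$, the matrices in \eqref{eq:sos} and \eqref{eq:mom} have size at most $\binom{n+k}{n}=O(\delta^n)$. If $m$ is fixed too, this is within a constant factor of the size of the moment matrix in the first admissible relaxation of Lasserre's hierarchy.

\begin{remark}
Separated points are isolated, and movability is a Zariski open condition on a point of $A$. Hence each $A_i$ is a variety defined over $\K$, and for $\K=\mathbb Q$ each of the at most $2M$ rounds can be carried out by standard elimination. As in \cite{BM,MM}, the added equations thus come from a symbolic computation. Our bounds concern their degree and the order of the relaxation, and we make no claim about the bit complexity of that computation. We do not know whether the factor $3^n$ can be replaced by a polynomial in $n$.
\end{remark}

\section{Variations}\label{sec:var}

The system $h$ depends on $f$ through \eqref{eq:construction} and keeps only finitely many minimizers. Theorem \ref{thm:key} also gives a system of the same shape as $\hFJ$, with $\lambda_0=1$, which keeps all minimizers. The objective enters it only through its gradient.

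\begin{theorem}\label{thm:var}
Let $g_1,\dots,g_m\in\K[x]$ and $\delta_0:=n+1+\sum_j\deg g_j$. There are linearly independent polynomials $p_1,\dots,p_s\in\K[x]$ of degree at most $3^n\delta_0$ such that, for every $f\in\R[x]$, the system
\[
h_p:=\Big(\nabla f-\sum_{j=1}^s\lambda_j\nabla p_j,\ \lambda_1p_1,\dots,\lambda_sp_s\Big)
\]
has the following properties:
\begin{enumerate}
\item Every local minimizer of \eqref{eq:pop} is the projection of a point of $V(h_p)$.
\item If $f\ge0$ on $S(g)$, then $f$ agrees on $V(h_p)$ with some $q\in P(g)$. Under the Archimedean condition, $q$ can be chosen in $Q(g)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Run \eqref{eq:construction} with the objective $0$, so that $\delta=\delta_0$ and $A_0=\CC^n$. The spaces $\cI_{D+1}(A_i)$ form an increasing chain defined over $\K$. Let $p_1,\dots,p_s\in\K[x]$ be a basis of the polynomials of degree at most $D+1$ that contains a basis of each of them.

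(1) A local minimizer $u$ of $f$ on $S(g)$ is separated or movable in some $A_i$. If it is separated by $b$, the polynomials $(x_j-u_j)b$ lie in $\cI_{D+1}(A_i)$, and their gradients at $u$ span $\CC^n$. If it is movable, then $\nabla f(u)$ is normal to the manifold of Lemma \ref{lem:real}. In both cases $\nabla f(u)$ is a real linear combination of the $\nabla p_j(u)$ with $p_j\in\cI_{D+1}(A_i)$. These $p_j$ vanish at $u$, and we set the other multipliers to zero.

(2) We argue as in \cite{DNP,Mai}. Along a $C^1$ path in $V(h_p)$ we have
\[
\frac{d}{dt}f(x(t))=\sum_j\lambda_j(t)\frac{d}{dt}p_j(x(t))=0,
\]
because $p_j(x(t))$ vanishes near any $t$ with $\lambda_j(t)\ne0$. The set $V(h_p)$ has finitely many components, each connected by piecewise $C^1$ paths \cite[Chapter 2]{BCR}. So $f$ takes finitely many values $t_1,\dots,t_r$ on it. Let $e_1,\dots,e_r$ be the univariate Lagrange polynomials for these values.

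If $t_i\ge0$, put $q_i=t_i$. If $t_i<0$, then $S(g)\cap\{f=t_i\}=\emptyset$. The Krivine--Stengle Positivstellensatz \cite[Section 4.4]{BCR} gives $-1\in P(g)+I(f-t_i)$, so some $q_i\in P(g)$ equals $t_i$ on $\{f=t_i\}$. Under the Archimedean condition we take instead $q_i=2f-t_i$, which is positive on $S(g)$ and so lies in $Q(g)$ by Putinar's theorem \cite{Put}. In both cases $q:=\sum_iq_i\,e_i(f)^2$ agrees with $f$ on $V(h_p)$.
\end{proof}

Thus the conclusion of \cite[Theorem 1]{Mai} holds for all objectives at once, provided the first-order conditions are written with $p$ in place of $g$. The price is a larger number of multipliers. In contrast with Theorem \ref{thm:rep}, we claim no linear bound on the degree of $q$ here.

\end{document}
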